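# The Transport Cost Decides Global Convergence of Two-Step Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step Wasserstein GANs solve a transport linear program on each batch and regress the discriminator onto its dual solution. WGAN-QC replaced the $l_1$ cost in this scheme by the quadratic cost to obtain local convergence. We determine which costs give global convergence when both networks are trained in the infinite-width kernel regime. Our algorithm makes one discriminator update per generator update, uses vanishing noise, and does not regularize the generator. For smooth convex costs, including the quadratic cost, we prove that the generated distribution converges to the data almost surely. This holds for every bounded data distribution, every initialization and every latent dimension. For costs with a conical tip, including the $l_1$ cost, the same algorithm can remain collapsed forever. Among the costs $|x-y|^p$ with $1\le p\le 2$, training is therefore globally convergent if and only if $p>1$.

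## 1. Introduction

Generative Adversarial Networks (GANs) [1] train a generator with gradients supplied by a discriminator. Wasserstein GANs [2] derive these gradients from Optimal Transport (OT). The two-step method [3] solves the dual OT problem on a batch and then fits the discriminator to the solution. Liu, Gu and Samaras [4] combined it with the quadratic cost in WGAN-QC, arguing that this cost restores the convergence that $l_1$ methods can lose [5].

Whether such a method reaches the data from a distant starting point has remained open. The analyses in [4, 5, 6] are local. Results for OT losses give stationarity [7] or descent with a vanishing stationarity gap [8], or assume that each generator update removes a fixed fraction of the error [9]. Results for Wasserstein gradient flows [10, 11] let every sample move freely, which a generator with shared parameters cannot do. For wide generators, global results are known against linear or finite-width discriminators [12, 13], which test finitely many moments. Franceschi et al. [14] derive the kernel dynamics of a neural generator and describe its convergence as an open problem.

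There are three obstacles. The dual solution on a batch is not unique, and its regression need not give the gradient of any loss. The loss has collapsed critical points. Finally, the generator can oscillate faster and faster, so that its parameter gradient vanishes while its error does not.

In this paper, we overcome all three and identify the property of the cost that is needed. Our contributions are:

- We select a dual solution for which regressing values alone recovers the gradient of the minibatch OT loss, with one discriminator update per generator update (Theorem 1).
- We prove almost sure convergence of the last iterate for all smooth admissible costs, with a rate (Theorem 2). The data may be discrete, lie on a manifold, or have higher dimension than the latent space. The initial generator may be constant.
- We prove that conical costs admit permanent mode collapse (Theorem 3). For radial costs this gives an exact criterion (Corollary 1).

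Our algorithm is a variant of WGAN-QC. It keeps the linear program and the regression on synthetic samples, and omits the other two terms of the discriminator loss in [4]. It adds instance noise [15] and a generator perturbation of finite total variance. It uses two time scales [16] and batches of size $t^{o(1)}$ at step $t$.

## 2. Optimal Transport

The data distribution $\mu$ is any probability measure on the unit ball of $\mathbb R^d$. For a cost $c$, let
$$W_c(\nu,\mu)=\min_{x\sim\nu,\ y\sim\mu}\mathbb E\,c(x-y).$$
For convex $c$, fix a Borel selection $\nabla c$ of its subgradient and put
$$\omega(u)=\sup_{|x-x'|\le u}|\nabla c(x)-\nabla c(x')|.$$

**Definition 1.** *A cost is admissible if it is even and convex, $c(0)=0<c(x)$ for $x\neq0$, and $\omega(1)<\infty$. An admissible cost is smooth if $\omega(0^+)=0$. It is conical if $\inf_{x\ne0}c(x)/|x|>0$.*

All costs below are admissible. The Huber cost and $|x|^p$, $1<p\le2$, are smooth. Every norm is conical.

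Given synthetic samples $x_1,\dots,x_n$ and real samples $y_1,\dots,y_n$, the two-step method solves the following linear program.

**Problem 1.** *Maximize $\sum_i\phi_i-\sum_jH_j$ subject to $\phi_i-H_j\le c(x_j-y_i)$ for all $i,j$.*

Its value is the assignment cost
$$\Gamma=\min_\pi\sum_jc(x_j-y_{\pi(j)}).$$
For independent batches, $\mathbb E\,\Gamma/n$ is the minibatch OT loss studied in [17]. Write $w_n=n^{-1/(d+4)}$.

**Lemma 1.** *If the batches are drawn independently from $\nu$ and $\mu$, then*
$$0\le \mathbb E\,\Gamma/n-W_c(\nu,\mu)\le Cw_n\,(1+W_c(\nu,\mu)).$$

Constants $C$ depend only on the cost, the dimensions and the kernels. In statements about training they may also depend on an upper bound for the initial loss. All proofs are in the supplementary material.

## 3. Two-Step WGAN with a General Transport Cost

### 3.1. Selecting the Kantorovich Potential

Let $\Gamma^{j,i}$ be the assignment cost after deleting $x_j$ and $y_i$. We use the labels
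$$H_j^*=\min_i\Gamma^{j,i}-\Gamma. \tag{1}$$
By a theorem of Leonard [18], these marginal contributions form the $H$-part of an optimal solution of Problem 1. Our proofs use only formula (1).

The first term in (1) does not depend on $x_j$. Hence, almost everywhere,
$$\nabla_{x_j}H_j^*=-\nabla c(x_j-y_{\pi(j)})$$
for every optimal $\pi$. This identity survives averaging over the rest of the batch.

### 3.2. The Generator and the Discriminator

Latent codes follow the uniform distribution $\gamma$ on the sphere $S^k$, $k\ge1$.

**Assumption 1.** *The generator kernel $\kappa(z,z')$ depends only on $\langle z,z'\rangle$, and $\kappa(z,z)=1$. Its eigenvalue on spherical harmonics of degree $l$ is $\kappa_l\asymp(1+l)^{-2s}$, where $s\ge1$ and $s>k/2$.*

The neural tangent kernel [19] of a two-layer ReLU network with biases satisfies this after normalization, with $s=(k+1)/2$ [20].

Generators belong to the associated Hilbert space $\mathcal H$ of maps $S^k\to\mathbb R^d$. Its norm $\|\cdot\|$ is equivalent to the Sobolev norm $H^s$ and dominates the supremum norm. We write $K$ for the integral operator of $\kappa$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$.

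**Assumption 2.** *The discriminator is $D=U-c$, where $U$ belongs to $\mathcal D=H^q(\mathbb R^d)$ for an integer $q>d/2+1$.*

The space $\mathcal D$ has a Matérn reproducing kernel $\kappa_D$, and $|U|+|\nabla U|\le C\|U\|_{\mathcal D}$ everywhere.

### 3.3. The Training Algorithm

Training runs in epochs $m=m_0,m_0+1,\dots$, with $m_0\ge1$. Epoch $m$ uses
$$T=2^m,\qquad \sigma=m^{-1/(2s+1)},\qquad n=\lceil e^{\sqrt m}\rceil,\qquad \vartheta=T^{-3/2},$$
$$R=T^4,\qquad B=R^{q+2+d/2},\qquad \beta=B^{-2}T^{-4},\qquad \eta=\beta^4.$$
It consists of a set $I_m$ of $T/\eta$ consecutive steps. Thus $m\asymp\log t$ for large $t\in I_m$. Let $\chi(x)=\min\{1,(2-|x|/R)_+\}$.

**Algorithm 1.** Start from $G_0\in\mathcal H$ and $\|U_0\|_{\mathcal D}\le B$. At step $t$:

1. Draw independent $z_j\sim\gamma$, $\xi_j\sim N(0,I_d)$ and $y_j\sim\mu$ for $j\le n$. Set $x_j=G_t(z_j)+\sigma\xi_j$.
2. Compute the labels (1), and set $F_j=H_j^*+c(x_j)$.
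3. Let $U_{t+1}$ be the projection onto $\{\|U\|_{\mathcal D}\le B\}$ of
$$U_t-\frac\beta n\sum_j\big(U_t(x_j)-\chi(x_j)F_j\big)\,\kappa_D(\cdot,x_j).$$
4. Draw fresh $z'\sim\gamma$ and $\xi'\sim N(0,I_d)$. With $N_t=\kappa(\cdot,z')\xi'$, set
$$G_{t+1}=G_t+\frac\eta n\sum_j\kappa(\cdot,z_j)\nabla D_t(x_j)+\sqrt{\eta\vartheta}\,N_t.$$

Let $L(G)=\mathbb E\,\Gamma/n$ for a batch drawn as in step 1, with the parameters of the current epoch. Put $\Lambda=1+L$ and $g=\nabla L\in\mathcal H$. A subscript $t$ denotes evaluation at $G_t$, and $\mathbb E_t$ denotes expectation given the past. Step 4 takes the form
$$G_{t+1}-G_t=-\eta\,(g_t+Kb_t+\zeta_t)+\sqrt{\eta\vartheta}\,N_t, \tag{2}$$
where $\mathbb E_t\zeta_t=0$ and $b_t$ is the bias caused by the discriminator.

**Theorem 1.** *For every admissible cost, $\Lambda_t$ converges almost surely, and*
$$\sup_t\mathbb E\Lambda_t\le C,\qquad \sum_t\eta\,\mathbb E\|g_t\|^2\le C,\qquad \sum_{t\in I_m}\eta\,\mathbb E\|b_t\|_2^2\le CT^{-2}.$$

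## 4. Convergence Analysis

Draw a batch from $G$, and choose $\pi$ uniformly among the optimal assignments. Write
$$X=G(z_1),\qquad \xi=\xi_1,\qquad Y=y_{\pi(1)},\qquad P=\nabla c(X+\sigma\xi-Y).$$
By exchangeability, $Y\sim\mu$. Let $f_G(x)=\mathbb E[P\mid X=x]$, defined for every $x$ by substituting $x$ for $G(z_1)$. Then
$$g=Kr,\qquad r=f_G\circ G.$$

Since $K$ is compact, a small gradient $g$ does not force a small residual $r$. However, $r$ is a function of $G$, so it can oscillate quickly only if $G$ does.

**Lemma 2.** $\ \|r\|_1\le C\Lambda\sigma+C\sigma^{-2s}(1+\|G\|)\,\|g\|.$

The product $(1+\|G\|)\|g\|$ is familiar from Cerami's condition in critical point theory [21]. It is essential that $\|G\|$ appears to the first power. In epoch $m$, descent gives $\|G\|=o(\sqrt T)$ at all steps and $\|g\|=o(1/\sqrt T)$ at most steps.

A small residual still allows collapse, because one output can be pulled toward several targets with zero mean force. We measure this by
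$$A(G)=-\mathbb E\langle P,\xi\rangle,$$
and call $G$ *unstable* if $A(G)>\sigma$. Related splitting instabilities occur in deterministic annealing [22].

**Lemma 3.** *If $A(G)\le\sigma$ and $(1+\|G\|)\|g\|\le\sigma^{2s+1}$, then*
$$L(G)\le C\Lambda\,\big(\omega(\sigma)+w_n/\sigma\big).$$

An unstable generator has a direction of negative curvature whose strength does not depend on $\|G\|$.

**Lemma 4.** *If $G$ is unstable, then $\nabla^2L(G)$ has an eigenvalue at most $-\lambda_*$, where $\lambda_*=C^{-1}(\sigma/n)^{4s/k}$.*

Noise is known to repel gradient methods from strict saddle points [23, 24]. We need a version for iterates that may be unbounded in an infinite-dimensional space.

**Lemma 5.** *For large $m$, the expected fraction of steps $t\in I_m$ at which $G_t$ is unstable is at most $T^{-1/5}$.*

These lemmas give our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the cost is smooth. For every $\mu$, $G_0$, $U_0$ and $m_0$, almost surely,*
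$$W_c(G_{t\#}\gamma,\mu)=O\Big(\omega\big((\log t)^{-1/(2s+1)}\big)\Big)\longrightarrow0.$$
*The implied constant may be random. For the quadratic cost and the ReLU tangent kernel,*
$$W_2^2(G_{t\#}\gamma,\mu)=O\big((\log t)^{-1/(k+2)}\big).$$

We do not assume that any $G\in\mathcal H$ generates $\mu$. If the support of $\mu$ is disconnected, none does.

**Remark.** Large capacity alone does not explain Theorem 2. Take $k=d=1$ and $\mu=(\delta_{-1}+\delta_1)/2$, and restrict $G$ to the span of $\sin z,\dots,\sin Nz$. Then $\frac12W_2^2=\frac12\int(|G|-1)^2d\gamma$. At $G=\frac4\pi\sin Nz$ the gradient vanishes, and the second variation is
$$\|V\|_2^2-\frac1{4N}\sum_{i=0}^{2N-1}V(\pi i/N)^2\ \ge\ \frac12\|V\|_2^2.$$
So for every $N$ there is a strict local minimum with $W_2^2=1-8/\pi^2$. Lemma 2 and the slow growth of $\|G_t\|$ are what exclude such oscillating states during training.

## 5. Mode Collapse Under Conical Costs

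Smoothing a conical tip at scale $\sigma$ creates positive curvature of order $1/\sigma$. This can outweigh the pull of a missing mode at every noise level.

**Lemma 6.** *Let $c$ be conical. There is $c_0>0$ such that the following holds for all sufficiently small $\delta$ and $\sigma$. If $\mu(\{0\})\ge1-\delta$ and $\|G\|_\infty\le\sigma$, then $|f_G(0)|\le C\sqrt\delta$, and*
$$\langle f_G(x)-f_G(x'),x-x'\rangle\ge\frac{c_0}\sigma|x-x'|^2\qquad\text{for }|x|,|x'|\le\sigma.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the cost is conical. There is $\delta>0$ such that, whenever $\mu(\{0\})\ge1-\delta$ and $G_0=0$,*
$$\Pr\big(\|G_t\|_\infty\to0\big)\longrightarrow1\qquad\text{as }m_0\to\infty.$$

On this event all other modes of $\mu$ are lost. Bellemare et al. [25] showed that the $l_1$ loss can have collapsed minimizers at a fixed batch size. Here the batch size tends to infinity and the loss becomes exact, yet training remains trapped.

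**Corollary 1.** *Let $c(x)=h(|x|)$, where $h$ is convex, $h(0)=0<h(u)$ for $u>0$, and $h'$ is uniformly continuous on $[0,\infty)$. Algorithm 1 converges to $\mu$ almost surely for all $\mu$, $G_0$, $U_0$ and $m_0$ if and only if $h'(0)=0$.*

## 6. Conclusions and Future Work

We proved that a two-step Wasserstein GAN with quadratic cost converges globally in the kernel regime, and that the same algorithm with $l_1$ cost does not. For radial costs, the deciding property is differentiability at zero distance.

Our rate is logarithmic and our step sizes are very conservative. Polynomial rates, feature learning at finite width, and the effect of the regularizer of [4] remain open.

## References

[1] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[3] H. Liu, X. Gu, D. Samaras. A two-step computation of the exact GAN Wasserstein distance. ICML, 2018.

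[4] H. Liu, X. Gu, D. Samaras. Wasserstein GAN with quadratic transport cost. ICCV, 2019.

[5] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[6] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.

[7] M. Sanjabi, J. Ba, M. Razaviyayn, J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. arXiv:1802.08249.

[8] M. Chalvidal, E. Vanden-Eijnden. Generative couplings via majorization–minimization. arXiv:2612.10032.

[9] Y. Chen et al. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. arXiv:1906.03471.

[10] J. Leygonie et al. Adversarial computation of optimal transport maps. arXiv:1906.09691.

[11] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

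[12] Y. Balaji et al. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605.

[13] A. No, T. Yoon, S. Kwon, E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541.

[14] J.-Y. Franceschi et al. A neural tangent kernel perspective of GANs. arXiv:2106.05566.

[15] C. K. Sønderby et al. Amortised MAP inference for image super-resolution. ICLR, 2017.

[16] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.

[17] K. Fatras et al. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.

[18] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. J. Political Economy 91, 1983.

[19] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

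[20] A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.

[21] G. Cerami. Un criterio di esistenza per i punti critici su varietà illimitate. Rend. Ist. Lombardo A 112, 1978.

[22] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. Proc. IEEE 86, 1998.

[23] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18, 1990.

[24] C. Jin et al. How to escape saddle points efficiently. ICML, 2017.

[25] M. G. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[27] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

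## Supplementary Material

### A. Basic Estimates and Proof of Lemma 1

**The cost.** The modulus $\omega$ is subadditive. Hence $\omega(au)\le(1+a)\omega(u)$, and $\sigma\le C\omega(\sigma)$ for $\sigma\le1$. Convexity gives
$$0\le c(x+v)-c(x)-\langle\nabla c(x),v\rangle\le|v|\,\omega(|v|). \tag{3}$$
Taking $v=-\nabla c(x)/C$ with $C$ large, and using $c\ge0$, gives $|\nabla c|^2\le C(1+c)$. Thus $\sqrt{1+c}$ is Lipschitz. Convexity and positivity also give $|x|\le C(1+c(x))$. Consequently,
$$|P-\nabla c(X)|\le C(1+|\xi|),\qquad \mathbb E|P|^2+\mathbb E|X|\le C\Lambda. \tag{4}$$

**Proof of Lemma 1.** A uniformly chosen matched pair is a coupling of $\nu$ and $\mu$. This proves the lower bound.

For the upper bound, draw pairs $(x_j,y_j')$ from an optimal coupling, independently of the batch $y$. Partition the unit ball by cubes of side $u$, and match $y'$ to $y$ within cubes whenever possible. The expected mean squared distance is at most $C(u^2+\sqrt{u^{-d}/n})$, which is $Cw_n^2$ for $u=w_n$. Now use
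$$c(x-y)\le c(x-y')+C\sqrt{1+c(x-y')}\,|y-y'|$$
and the Cauchy–Schwarz inequality. ∎

**Changing the epoch.** Since $\sqrt{1+c}$ is Lipschitz, $\sqrt{1+W_c(\cdot,\mu)}$ is Lipschitz for $W_2$. Together with Lemma 1, this gives, for fixed $G$,
$$W_c(G_\#\gamma,\mu)\le L+C\sigma\Lambda,\qquad \Lambda^{(m+1)}\le\big(1+C(\sigma_m-\sigma_{m+1}+w_{n_{m+1}})\big)\Lambda^{(m)}. \tag{5}$$
Superscripts indicate the epoch. The product of these factors over $m$ is finite.

**Derivatives of the loss.** The function $\Gamma$ is locally Lipschitz, with $\nabla_{x_j}\Gamma=\nabla c(x_j-y_{\pi(j)})$ almost everywhere. This gives $g=Kr$.

Further derivatives can be put on the Gaussian density. The resulting Hermite factors have mean zero, so we may first subtract $\nabla c(X)$ from $P$ and apply (4). We obtain
$$\nabla f_G(x)=\sigma^{-1}\mathbb E[P\xi^\top\mid X=x],\qquad |\nabla f_G|\le C/\sigma, \tag{6}$$
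$$\nabla^2L[V,V]=\mathbb E\big[V(z_1)^\top\nabla f_G(X)V(z_1)\big]+(n-1)\,\mathbb E\big[V(z_1)^\top J\,V(z_2)\big], \tag{7}$$
where $J=\sigma^{-1}\mathbb E[P\xi_2^\top\mid z_1,z_2]$ satisfies $|J|\le C/\sigma$.

For unit directions in $\mathcal H$, the second-order Hermite factor has $L^2$ norm at most $Cn/\sigma^2$. Therefore, with $M=Cn/\sigma^2$, the Hessian is $M$-Lipschitz on $\mathcal H$, and
$$|\nabla^2L[V,V]|\le M\|V\|_2^2. \tag{8}$$
In particular, the Hessian is a compact operator on $\mathcal H$. The quantities $M$, $n$, $1/\sigma$ and $1/\lambda_*$ are all $T^{o(1)}$.

### B. Proof of Theorem 1

**The bias.** Since $\Gamma=\min_i\{c(x_1-y_i)+\Gamma^{1,i}\}$,
$$F_1=\max_i\{c(x_1)-c(x_1-y_i)-p_i\},\qquad p_i=\Gamma^{1,i}-\min_{i'}\Gamma^{1,i'}.$$
The $p_i$ do not depend on $x_1$, and their minimum is zero. So $F_1$ is $C$-Lipschitz in $x_1$, and $|F_1|\le C(1+|x_1|)$. Its gradient is $\nabla c(x_1)-P$.

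Put $\bar F(x)=\mathbb E[F_1\mid x_1=x]$ and $u_G=\chi\bar F$. Both are $C$-Lipschitz. The bias in (2) is
$$b_t(z)=\mathbb E_\xi\,\nabla(\bar F-U_t)(G_t(z)+\sigma\xi).$$
In particular, $|b_t|\le CB$.

Let $e_t^2=\mathbb E_t(U_t-u_{G_t})(x_1)^2$. Apply Gaussian integration by parts to $u_{G_t}-U_t$. The remaining part $\bar F-u_{G_t}$ vanishes on $\{|x|\le R\}$. By (4) and Markov's inequality,
$$\|b_t\|_2^2\le C\sigma^{-2}e_t^2+C\Lambda_t/R. \tag{9}$$

**Descent.** We have $\|Kb\|\le\|b\|_2$, and
$$\mathbb E_t\|\zeta_t\|^2\le\mathbb E_t|\nabla D_t(x_1)|^2\le CB^2\Lambda_t.$$
Since $\eta B^2\le\vartheta$, it follows that $\mathbb E_t\|G_{t+1}-G_t\|^2\le C\eta\vartheta\Lambda_t$. Taylor's formula gives, within an epoch,
$$\mathbb E_t\Lambda_{t+1}\le(1+CM\eta\vartheta)\Lambda_t-\frac\eta2\|g_t\|^2+\frac\eta2\|b_t\|_2^2. \tag{10}$$
The terms $M\eta\vartheta$ sum to $MT^{-1/2}$ over an epoch, which is summable in $m$.

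Using only $|b_t|\le CB$, (5) and (10) give the crude bound $\mathbb E\Lambda_t\le CTB^2$. Hence
$$\mathbb E\|G_{t+1}-G_t\|\le C\eta B^2\sqrt T+C\sqrt{\eta\vartheta}\le C\sqrt\eta.$$

**Tracking.** We use the moving-comparator argument of [26]. The function $u_G$ is supported in $\{|x|\le2R\}$ and bounded by $CR$. Comparing the laws of $x_2,\dots,x_n$ in total variation gives
$$|u_G-u_{G'}|\le CR\sqrt n\,\sigma^{-1}\|G-G'\|.$$
Let $U_G$ be a mollification of $u_G$ at scale $1/R$. Mollification maps $L^2$ to $H^q$ with norm at most $CR^q$. Thus, for large $m$,
$$|U_G-u_G|\le C/R,\qquad \|U_G\|_{\mathcal D}\le B,\qquad \|U_G-U_{G'}\|_{\mathcal D}\le B\|G-G'\|.$$

Let $d_t=\|U_t-U_{G_t}\|_{\mathcal D}\le2B$. The stochastic gradient in step 3 has norm at most $CB$. Its expected inner product with $U_t-U_{G_t}$ is at least $e_t^2/2-C/R^2$. Since projection is nonexpansive,
$$\mathbb Ed_{t+1}^2\le\mathbb Ed_t^2-\beta\,\mathbb Ee_t^2+C\big(\beta R^{-2}+\beta^2B^2+B^2\sqrt\eta\big).$$
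Summing over the epoch shows that the average of $\mathbb Ee_t^2$ is at most
$$C\big(B^2\eta/(\beta T)+R^{-2}+\beta B^2\big)\le CT^{-4}.$$

Insert (9) into (10), and absorb $\eta\Lambda_t/R$ into the multiplicative factor. The remaining additive errors have finite expected sum; the finitely many small $m$ are covered by the crude bound. This proves the first two bounds of the theorem, and (9) then gives the third.

Finally, a nonnegative process that is a supermartingale up to summable multiplicative and additive errors converges almost surely [27]. ∎

### C. Proofs of Lemmas 2–5

**Proof of Lemma 2.** For $0<u\le1$, the heat semigroup of the sphere satisfies the standard bounds
$$\|\nabla e^{u^2\Delta}F\|_1\le Cu^{-1}\|F\|_1,\qquad \|F-e^{u^2\Delta}F\|_1\le Cu\|\nabla F\|_1.$$
Both pass to $S_u=I-(I-e^{u^2\Delta})^{\lceil s\rceil}$. Expanding in spherical harmonics also gives
$$\|\nabla(G-S_uG)\|_2\le Cu^{s-1}\|G\|,\qquad \|S_ur\|_2\le Cu^{-s}\|Kr\|.$$

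Put $\Omega=(1+\|G\|)^{1/s}$. Taking $u=1/\Omega$ and using $\|G\|_1\le C\Lambda$ gives $\|\nabla G\|_1\le C\Lambda\Omega$. By (6) and the chain rule, $\|\nabla r\|_1\le C\Lambda\Omega/\sigma$. Therefore, for every $u\in(0,1]$,
$$\|r\|_1\le\|r-S_ur\|_1+\|S_ur\|_2\le Cu\Lambda\Omega/\sigma+Cu^{-s}\|g\|.$$
Choose $u=\sigma^2/\Omega$. ∎

**Proof of Lemma 3.** Let $P_0=\nabla c(X-Y)$, so that $|P-P_0|\le\omega(\sigma)(1+|\xi|)$. We build a competing coupling by changing the noise while keeping $(X,Y)$.

Let $P_0'$ be a conditionally independent copy of $P_0$ given $X$, drawn independently of $Y$ given $X$. Put $v=(P_0-P_0')/|P_0-P_0'|$. When $P_0=P_0'$, take an independent uniform unit vector instead. For an independent standard Gaussian $\zeta$, define
$$\hat\xi=\zeta-\langle\zeta,v\rangle v-|\langle\zeta,v\rangle|\,v.$$
Given $X$, the law of $v$ is symmetric, so $\hat\xi$ is standard Gaussian. Thus $(X+\sigma\hat\xi,Y)$ has the same marginals as $(X+\sigma\xi,Y)$. Moreover,
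$$\mathbb E\langle P_0,\hat\xi\rangle=-\frac{\mathbb E|P_0-P_0'|}{\sqrt{2\pi}}\le-\frac{\mathbb E\big|P_0-\mathbb E[P_0|X]\big|}{\sqrt{2\pi}}.$$

By Lemma 1,
$$\mathbb E\,c(X+\sigma\xi-Y)\le\mathbb E\,c(X+\sigma\hat\xi-Y)+C\Lambda w_n.$$
Expand both sides around $X-Y$ using (3), and divide by $\sigma$. This yields
$$\mathbb E\big|P_0-\mathbb E[P_0|X]\big|\le\sqrt{2\pi}\,A(G)+C\omega(\sigma)+C\Lambda w_n/\sigma.$$
Also $\mathbb E|\mathbb E[P_0|X]|\le\|r\|_1+C\omega(\sigma)$, and $\|r\|_1\le C\Lambda\sigma$ by Lemma 2. Hence
$$\mathbb E|P|\le C\Lambda\big(\omega(\sigma)+w_n/\sigma\big).$$

Finally, $c(x)\le\langle\nabla c(x),x\rangle$ by convexity, and $|A(G)|\le C$ by (4). Therefore
$$L\le\mathbb E\langle P,X+\sigma\xi-Y\rangle\le\langle g,G\rangle+C\sigma+\mathbb E|P|.$$
Since $\langle g,G\rangle\le\sigma$, the claim follows. ∎

**Proof of Lemma 4.** By (6), instability means $\mathbb E\operatorname{tr}\nabla f_G(X)<-1$.

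Let $\varphi_1,\dots,\varphi_N$ be an $L^2$-orthonormal basis of the spherical harmonics of degree at most $l$. Then $N\asymp(1+l)^k$ and $\sum_a\varphi_a(z)^2=N$. The kernel $\sum_a\varphi_a(z_1)\varphi_a(z_2)$ has $L^2$ norm $\sqrt N$.

Sum (7) over the $Nd$ fields $V$ obtained by multiplying some $\varphi_a$ by a coordinate vector. The sum is at most
$$-N+Cn\sqrt N/\sigma.$$
This is at most $-N/2$ for some $l$ with $1+l\le C(n/\sigma)^{2/k}$. One of the fields then has $\nabla^2L[V,V]\le-1/(2d)$ and $\|V\|^2\le C(n/\sigma)^{4s/k}$. Compactness of the Hessian gives the eigenvalue. ∎

**Proof of Lemma 5.** Consider a window of $\ell=\lceil T^{1/100}/\eta\rceil$ steps inside $I_m$, and put $\tau=\ell\eta$. Relabel its first step as $0$. Condition on the past and suppose $G_0$ is unstable.

Let $v$ be a unit eigenvector of $\nabla^2L(G_0)$ with eigenvalue $-\lambda$, where $\lambda_*\le\lambda\le M$. By (8) and $|v|\le1$,
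$$\|v\|_1\ge\|v\|_2^2\ge\lambda/M.$$

Put $a_t=\langle g_0,v\rangle-\lambda\langle G_t-G_0,v\rangle$. Then $\langle g_t,v\rangle=a_t+\rho_t$ with $|\rho_t|\le M\|G_t-G_0\|^2$. Set $p_t=\lambda\eta(1+\lambda\eta)^{-t-1}\le M\eta$. Solving the linear recursion given by (2),
$$a_0-Z=(1+\lambda\eta)^{-\ell}a_\ell-\sum_{t<\ell}p_t\big(\rho_t+\langle Kb_t+\zeta_t,v\rangle\big), \tag{11}$$
where
$$Z=\sqrt{\vartheta/\eta}\,\sum_{t<\ell}p_t\langle\xi_t',v(z_t')\rangle.$$

*The left side of (11).* The variable $Z$ is symmetric, and it is Gaussian given the $z_t'$. Also $\sum p_t^2\ge\lambda\eta/C$. By Jensen's inequality,
$$\mathbb E_0|a_0-Z|\ge\mathbb E_0|Z|\ge C^{-1}\sqrt{\vartheta\lambda}\,\|v\|_1\ge T^{-3/4-o(1)}.$$

*The right side of (11).* Take absolute values and integrate over the event that $G_0$ is unstable. The first term contributes $O(T^{-2})$, because $(1+\lambda\eta)^{-\ell}\le e^{-\lambda_*\tau/2}$ decays faster than any power of $T$. The martingale sum involving $\zeta_t$ has second moment at most $C\tau M^2\eta B^2\le T^{-4}$. Further, (2) gives, for $t\le\ell$,
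$$\mathbb E\|G_t-G_0\|^2\le C\tau\sum_{u<\ell}\eta\,\mathbb E\big(\|g_u\|^2+\|b_u\|_2^2\big)+C\tau\vartheta.$$
Altogether,
$$\Pr(G_0\text{ unstable})\le T^{3/4+o(1)}\Big[\tau^2\sum_{u<\ell}\eta\,\mathbb E\big(\|g_u\|^2+\|b_u\|_2^2\big)+\sum_{u<\ell}\eta\,\mathbb E\|b_u\|_2+\tau^2\vartheta\Big].$$

Average over all positions of the window. By Theorem 1, the average of the bracket is at most $C\tau^3/T$. The last $\ell$ steps form a fraction $\tau/T$ of the epoch. So the expected unstable fraction is at most $T^{-1/4+3/100+o(1)}\le T^{-1/5}$. ∎

### D. Proof of Theorem 2

Below, $C'$ denotes an almost surely finite random constant. Let $E_m=\sum_{t\in I_m}\eta\|g_t\|^2$. By Theorem 1, $\sum_mE_m<\infty$ almost surely.

**Growth of the generator.** In (2), the martingale terms have total variance at most $C\sum_mT_m^{-1/2}$. The bias terms have total expected length at most $C\sum_mT_m^{-1/2}$. So the partial sums of both are almost surely bounded. For $t\in I_m$, the Cauchy–Schwarz inequality gives
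$$1+\|G_t\|\le\sqrt{T_m}\,J_m,\qquad J_m=C'2^{-m/2}+\sum_{i\le m}2^{(i-m)/2}\sqrt{E_i}.$$
Young's convolution inequality gives $\sum_mJ_m^2<\infty$.

**A good step.** By Lemma 5, Markov's inequality and the Borel–Cantelli lemma, $A(G_t)\le\sigma$ for at least half of the steps in every late epoch. One of these steps, $t_m$, has $\|g_{t_m}\|^2\le2E_m/T_m$. Hence
$$\sum_m(1+\|G_{t_m}\|)\,\|g_{t_m}\|\le\sum_mJ_m\sqrt{2E_m}<\infty.$$
For every large $m$, there is therefore an $i\in[m/2,m)$ whose term in this sum is at most $1/m\le\sigma_i^{2s+1}$. The sequence $\Lambda_t$ is bounded, and $w_{n_i}\le\sigma_i^2$ for large $i$. Lemma 3 gives
$$L_{t_i}\le C'\omega(\sigma_i)\le C'\omega(\sigma_m). \tag{12}$$

**Later steps.** Within an epoch, Taylor's formula gives the pathwise bound
$$L_{t+1}-L_t\le\eta\|b_t\|_2^2+M\|G_{t+1}-G_t\|^2+\big\langle g_t,\sqrt{\eta\vartheta}N_t-\eta\zeta_t\big\rangle.$$
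The first two terms have expected sum at most $T^{-1/2+o(1)}$ over the epoch.

Multiply the last term by $\mathbf 1\{\Lambda_t\le m\}$, which eventually changes nothing. The resulting martingale has variance at most $Cm\vartheta\,\mathbb EE_m\le C/T$ over the epoch. By Markov's and Doob's inequalities and Borel–Cantelli, $L$ increases by at most $3T^{-1/4}$ over any subinterval of any late epoch.

By (5), all changes of epoch after $t_i$ add at most $C'\sigma_i$ in total. So (12) gives $L_t\le C'\omega(\sigma_m)$ for every $t\in I_m$. The first bound in (5) and $m\asymp\log t$ finish the proof. ∎

### E. Proofs for Conical Costs

**Proof of Lemma 6.** Let $p(x)=\Pr(Y\ne0\mid X=x)$. Since $\mathbb Ep(X)\le\delta$, some $x_0$ with $|x_0|\le\sigma$ has $p(x_0)\le\delta$. For $|x|\le\sigma$, the likelihood ratio of $N(x,\sigma^2I)$ to $N(x_0,\sigma^2I)$ has second moment at most $e^4$. Hence $p(x)\le e^2\sqrt\delta$.

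Given $X=x$, we have $P=\nabla c(x+\sigma\xi)+O(1)\mathbf 1\{Y\neq0\}$. Since $c$ is even, $|f_G(0)|\le C\sqrt\delta$. By (6), for $|u|\le1$,
$$\sigma\nabla f_G(\sigma u)=\nabla_u^2\,\mathbb E\big[c(\sigma(u+\xi))/\sigma\big]+O(\delta^{1/4}).$$

As $\sigma\downarrow0$, the function $c(\sigma\,\cdot)/\sigma$ decreases to a norm $\mathcal N$. By dominated convergence, the first term tends to $\nabla^2\mathbb E\mathcal N(u+\xi)$, uniformly on $|u|\le1$. This matrix is positive definite. Otherwise a second directional derivative of $\mathcal N$, which is a nonnegative measure, would vanish, and $\mathcal N$ would be affine along a line through $0$.

Thus $\nabla f_G\succeq(c_0/\sigma)I$ on $\{|x|\le\sigma\}$ for small $\sigma$ and $\delta$. Integrating along segments proves the claim. ∎

**Proof of Theorem 3.** Write $G=\bar G+\tilde G$, where $\bar G=\int G\,d\gamma$. Fix a small $\varepsilon_0\le1/2$. Let $\theta$ be the first step at which
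$$|\bar G_t|>\sigma/2\qquad\text{or}\qquad\|\tilde G_t\|>\varepsilon_0\sigma.$$
Before $\theta$ we have $\|G_t\|_\infty\le\sigma$ and $\Lambda_t\le C$, and Lemma 6 applies if $m_0$ is large. It suffices to show that $\Pr(\theta<\infty)\to0$.

Put $\Xi_t=C\eta(\vartheta+\vartheta^{-1}\|b_t\|_2^2)$. By Theorem 1, uniformly in $m_0$,
$$\sum_{t\in I_m}\mathbb E\,\Xi_t\le CT^{-1/2}.$$

*The fluctuation.* Fix $0<\varepsilon<\min\{1,s-k/2\}$. Let $G^{[l]}$ be the component of $G$ of degree $l$. For $a\in\{0,\varepsilon\}$, define
$$Q_a(G)=\sum_{l\ge1}\big(l(l+k-1)\big)^a\kappa_l^{-1}\|G^{[l]}\|_2^2.$$
Then $Q_0(G)=\|\tilde G\|^2$. Since $a<s-k/2$, we have $Q_a(\kappa(\cdot,z)v)\le C|v|^2$ for $v\in\mathbb R^d$.

The associated bilinear form satisfies $Q_a(G,Kr)=\langle(-\Delta)^a\tilde G,r\rangle_{L^2}$. This is an integral of
$$\langle G(z)-G(z'),\,r(z)-r(z')\rangle$$
against a nonnegative weight. For $a=0$ the weight is $1/2$. For $a=\varepsilon$ this follows from $(-\Delta)^\varepsilon=C_\varepsilon\int_0^\infty(I-e^{u\Delta})u^{-1-\varepsilon}du$. So Lemma 6 gives, for $t<\theta$,
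$$Q_0(G_t,g_t)\ge c_0\|\tilde G_t\|_2^2,\qquad Q_\varepsilon(G_t,g_t)\ge0.$$

Expand (2), and apply Young's inequality to the bias term. For $t<\theta$,
$$\mathbb E_tQ_a(G_{t+1})\le(1+\eta\vartheta)Q_a(G_t)-2\eta\,Q_a(G_t,g_t)+\Xi_t. \tag{13}$$
It follows that
$$\sup_t\mathbb EQ_\varepsilon(G_{t\wedge\theta})\le C,\qquad \sum_t\eta\,\mathbb E\big[\|\tilde G_t\|_2^2;\,t<\theta\big]\le C.$$
Each epoch thus contains a deterministic step $t_m$ with $\mathbb E[\|\tilde G_{t_m}\|_2^2;\,t_m<\theta]\le C/T_m$.

Let $\alpha=\varepsilon/(s+\varepsilon)<1/2$. Interpolation gives $Q_0(G)\le C\|\tilde G\|_2^{2\alpha}Q_\varepsilon(G)^{1-\alpha}$. By Hölder's inequality,
$$\mathbb E[Q_0(G_{t_m});\,t_m<\theta]\le CT_m^{-\alpha}.$$
Apply (13) from $t_m$ until $\theta$ or the end of epoch $m+1$, whichever comes first. By Markov's inequality, the probability of stopping in epoch $m+1$ because of $\tilde G$ is at most $CT_m^{-\alpha}\sigma_m^{-2}$.

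*The mean.* By Lemma 6 and (6), for $t<\theta$,
$$\Big\langle\bar G_t,\int r_t\,d\gamma\Big\rangle\ge\frac{c_0}\sigma|\bar G_t|^2-C(\varepsilon_0+\sqrt\delta)\,|\bar G_t|.$$
Choose $\varepsilon_0$ and $\delta$ so that the right side is at least $c_0|\bar G_t|^2/(2\sigma)$ whenever $|\bar G_t|\ge\sigma/8$.

The function $\Psi=(|\bar G|-\sigma/8)_+^2$ has a $2$-Lipschitz gradient, and the mean of $g_t$ is $\kappa_0\int r_t\,d\gamma$. So for some $c_1>0$, large $m_0$ and $t<\theta$,
$$\mathbb E_t\Psi_{t+1}\le(1-c_1\eta)\Psi_t+\Xi_t. \tag{14}$$
At the end of epoch $m$, the expectation of $\Psi$ on paths not stopped earlier is therefore at most $CT_m^{-1/2}$. Since $\sigma_m-\sigma_{m+1}\le\sigma_m/m$, changing the epoch raises this to at most $C(T_m^{-1/2}+\sigma_m^2/m^2)$. By (14) and optional stopping, the probability of stopping in epoch $m+1$ because of $\bar G$ is at most $C(T_m^{-1/2}\sigma_m^{-2}+m^{-2})$.

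*Conclusion.* In the first epoch $Q_0$ and $\Psi$ start at zero, so the same bounds hold there. Hence
$$\Pr(\theta<\infty)\le C\sum_{m\ge m_0}\big(T_m^{-\alpha}\sigma_m^{-2}+m^{-2}\big),$$
which tends to $0$ as $m_0\to\infty$. ∎

**Proof of Corollary 1.** For $0<|x|\le|x'|$,
$$|\nabla c(x)-\nabla c(x')|\le\big|h'(|x|)-h'(|x'|)\big|+2h'(|x|)\min\{1,|x-x'|/|x'|\}.$$
Since $h'(u)\le C(1+u)$, the cost is admissible.

If $h'(0)=0$, the same inequality shows that the cost is smooth, and Theorem 2 applies. If $h'(0)>0$, then $c(x)\ge h'(0)|x|$, so the cost is conical. Theorem 3 then applies to the measure with mass $1-\delta$ at $0$ and mass $\delta$ at a unit vector. ∎
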